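# Optimum Error Exponents of Random Number Generation with $f$-Divergences for All but Countably Many Pairs of Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a memoryless target source by a deterministic function of a fixed number of tosses of a memoryless coin, both on finite alphabets. Source resolvability and intrinsic randomness are the cases in which one of the two sources is uniform. We determine the optimum error exponent at every rate, provided that at least one probability of the coin or the target is transcendental. The error is measured by an $f$-divergence that satisfies a power law near $1$ and a growth condition. This class contains the variational distance, the Hellinger distance, and the KL divergence in both directions.

The exponent is the minimum of at most four single-letter terms. Two compare the tails of the information spectra, and one occurs only when $f(0)=\infty$. The remaining term is arithmetic. It occurs only when all probabilities of the coin are algebraic, and it is a sum over the places of the number field they generate. The direct part holds for every pair of sources. The converse also extends to some algebraic pairs, including the extraction of fair bits from any biased binary coin with rational probabilities.

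## I. Introduction

In the *source resolvability* problem, a uniform random number is mapped to an approximation of a given source. Its optimum rate was found by Han and Verdú [1] and by Steinberg and Verdú [2]. In the *intrinsic randomness* problem the roles are exchanged. Its first-order rate is due to Vembu and Verdú [3] and its second-order rate to Hayashi [4].

Nomura [5] treated both problems for a class of $f$-divergences. Nomura and Yagi [6] enlarged that class, expressed the optimum rates by smooth Rényi entropies, and pointed out a duality between the two problems. Their paper is our starting point.

Both problems are instances of *random number conversion*, in which neither source need be uniform [7], [8]. Kumagai and Hayashi [9] obtained its second-order rate for the fidelity. Yu and Tan [10] obtained conversion rates and the linear growth of Rényi divergences. Related work treats extraction with side information under $f$-divergences [11], and conversions governed by majorization, which allow more than deterministic maps [12], [13].

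These results locate the rate at which the error becomes small. Less is known about how small it can then be made. For intrinsic randomness with the variational distance, Hayashi [14] found the optimum exponent at sufficiently high rates; see also Regula and Cheng [15]. For resolvability, He, Pradhan and Winter [16] observed that the exponent depends on whether the target probabilities are rational. To our knowledge, neither the exponent of intrinsic randomness at all rates nor that of deterministic conversion has been determined.

The obstacle is rounding. Mappings such as those in [6] fill each target word with coin words until the next one does not fit. The resulting error is harmless for the rate, but it can decide the exponent. A non-uniform coin allows much finer adjustment, because words of different probabilities can be exchanged. We determine how fine this adjustment can be when exponentially many target words compete for the coin words.

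Our results concern finite-alphabet i.i.d. sources and functions $f$ satisfying conditions C1) and C2) of Section II.

1. If some probability of the coin or the target is transcendental, Theorems 4.3 and 5.1 give the optimum exponent at every rate. Only countably many pairs are excluded.
2. For a coin $P$ with a transcendental probability, the exponent of intrinsic randomness at rate $r$ is $\sup_{t\ge0}t(H_{1+t}(P)-r)$ for all $H_\infty(P)<r<H(P)$, and is infinite at lower rates. For a biased binary coin with rational probabilities we find the additional term that keeps it finite (Corollary 6.1).
3. For a target $Q$ with a transcendental probability, the exponent of resolvability at rate $r\ge H(Q)$ is the maximum of $t(r-H_{1-t}(Q))$ over an interval determined by $f$, whenever the divergence can be made finite (Corollary 6.2).

Several ingredients are classical. The separation of sums of algebraic numbers through their conjugates appears in Garsia [17]. Our use of Roth's theorem follows Mahler [18]. Lemma 3.3 uses the method of Gromov and Milman [19], and our equiprobable labels are von Neumann's [20].

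Section II defines the quantities in the formula, and Section III develops the fine adjustment. Section IV proves the formula for $f(0)<\infty$, and Section V removes that condition. Section VI treats the two classical problems. Sections VII and VIII contain a discussion and concluding remarks.

## II. Preliminaries

The coin $P$ and the target $Q$ are strictly positive distributions on finite sets $\mathcal X$ and $\mathcal Y$, each with at least two letters. Logarithms are natural, and $\inf\emptyset=\infty$. For real $\alpha\ne1$ we put $H_\alpha(P)=\frac1{1-\alpha}\log\sum_xP(x)^\alpha$, with the usual limits $H_1=H$ and $H_\infty$. Throughout, $R>0$ is the number of tosses per target symbol.

### A. $f$-divergences

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and put $f(0)=\lim_{t\downarrow0}f(t)$. For a mapping $\phi:\mathcal X^k\to\mathcal Y^n$, let $\tilde Q$ be the image of $P^k$ under $\phi$. The error of $\phi$ is
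$$D_f(\phi)=\sum_{y\in\mathcal Y^n}Q^n(y)\,f\!\left(\frac{\tilde Q(y)}{Q^n(y)}\right).$$
Adding a multiple of $t-1$ to $f$ does not change this value. The following conditions are understood after such an addition.

- **C1)** For some $s\ge1$ and $c_1,c_2>0$, we have $c_1|t-1|^s\le f(t)\le c_2|t-1|^s$ on $[1/2,3/2]$.
- **C2)** For every $\varepsilon>0$, $f(t)=O(t^{1+\varepsilon})$ as $t\to\infty$, and $f(t)=O(t^{-\varepsilon})$ as $t\downarrow0$.
- **C3)** $f(0)<\infty$.

**Remark 2.1.** The variational distance satisfies C1)–C3) with $s=1$. The Hellinger distance, the $\alpha$-divergences with $0<\alpha<1$, and $D(\tilde Q\|Q^n)$ satisfy them with $s=2$. The divergence $D(Q^n\|\tilde Q)$ satisfies C1) and C2) with $s=2$, but not C3). Conditions C1) and C2) are preserved by $f(t)\mapsto tf(1/t)$, so both orders of the arguments are covered. The $\chi^2$-divergence and the $E_\gamma$-divergence with $\gamma>1$ are not covered.

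Put $\psi(u)=\min\{|u|,|u|^s\}$, and let $d(\phi)$ be $D_f(\phi)$ with $f(t)$ replaced by $\psi(t-1)$. Then $d(\phi)\le2$, and
$$\psi(u_1+\dots+u_j)\le j^s\big(\psi(u_1)+\dots+\psi(u_j)\big).\tag{1}$$

**Lemma 2.1.** Under C1) and C2), $D_f(\phi)\ge c\,d(\phi)$ for a constant $c>0$. If $k=O(n)$, and either C3) holds or $\phi$ is onto, then $D_f(\phi)\le e^{o(n)}d(\phi)$.

*Proof.* On $[1/2,3/2]$ use C1). Outside this interval, $\psi(t-1)$ is within constant factors of $1+t$, and convexity gives $f(t)\ge c(1+t)$. Every nonzero ratio $\tilde Q(y)/Q^n(y)$ lies between $e^{-O(n)}$ and $e^{O(n)}$. On that range C2) gives $f(t)\le e^{o(n)}(1+t)$. ∎

### B. Spectral exponents

The letters $S$ and $T$ denote distributions on $\mathcal X$ and $\mathcal Y$, respectively. Put
$$c_P(S)=-\sum_xS(x)\log P(x)=H(S)+D(S\|P),$$
and define $c_Q(T)$ likewise.

If $S$ is a $k$-type, each word of that type has probability $p_S=e^{-kc_P(S)}$. We write $|S|$ for the number of these words and $P^k(S)$ for their total probability. For an $n$-type $T$ we use $q_T$, $|T|$ and $Q^n(T)$ in the same way. Recall that $(k+1)^{-|\mathcal X|}e^{kH(S)}\le|S|\le e^{kH(S)}$.

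Every distribution lies within sup-distance $1/k$ of a $k$-type, which we call a *rounding* of it. Rounding changes entropies and linear functionals by $O((\log k)/k)$. We write $a\lesssim b$ if $a\le n^{O(1)}b$, uniformly in all types and indices.

**Definition 2.1.** A distribution $S$ is *heavy* if no $T$ satisfies
$$c_Q(T)\le Rc_P(S),\qquad D(T\|Q)\le RD(S\|P).\tag{2}$$
A distribution $T$ is *light* if no $S$ satisfies
$$c_Q(T)\le Rc_P(S),\qquad D(T\|Q)\ge RD(S\|P).\tag{3}$$
Otherwise $T$ is *regular*. Put
$$E_1(R)=\inf_{S\text{ heavy}}RD(S\|P),\qquad E_2(R)=\inf_{T\text{ light}}D(T\|Q).$$

A heavy coin type has more mass than the target words large enough to hold its words. A light target type has more mass than the coin words small enough to fit into its words.

### C. The arithmetic exponent

Define
$$\mu(S,T)=\min\{RH(S)-H(T),\ Rc_P(S)-c_Q(T)\},\qquad \mathcal S_T=\{S:\mu(S,T)\ge0\}.$$
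Roughly, a target word of type $T$ can use $e^{n\mu(S,T)}$ coin words of type $S$. The first term limits their supply, and the second limits their total probability.

The set $\mathcal S_T$ is compact and convex. It is nonempty for regular $T$, because (3) implies
$$\mu(S,T)=Rc_P(S)-c_Q(T)\ge0.\tag{4}$$

We call a distribution *algebraic* if all its probabilities are algebraic numbers. Suppose that $P$ is algebraic. Let $K\subset\mathbb R$ be the field generated by its probabilities, and let $\mathcal O$ be its ring of integers.

Let $\mathcal V$ consist of the embeddings $\sigma:K\to\mathbb C$ other than the identity, together with the nonzero prime ideals $\mathfrak p$ of $\mathcal O$. Conjugate embeddings are counted separately. Put $|a|_\sigma=|\sigma a|$ and $|a|_{\mathfrak p}=(\mathrm N\mathfrak p)^{-\operatorname{ord}_{\mathfrak p}a}$. The product formula reads
$$|a|\prod_{v\in\mathcal V}|a|_v=1\qquad(a\in K,\ a\ne0).\tag{5}$$

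**Definition 2.2.** Let $\chi_v=1$ for embeddings and $\chi_v=0$ for prime ideals. For algebraic $P$ and regular $T$, put
$$A_v(T)=\max_{S\in\mathcal S_T}\Big\{\chi_v\,\mu(S,T)+R\sum_xS(x)\log|P(x)|_v\Big\},\qquad A(T)=\sum_{v\in\mathcal V}A_v(T),$$
$$E_3(R)=\inf_{T\text{ regular}}\big\{D(T\|Q)+s\,(A(T)-c_Q(T))\big\}.\tag{6}$$
If $P$ is not algebraic, put $E_3(R)=\infty$. In both cases, put
$$E(R)=\min\{E_1(R),E_2(R),E_3(R)\}.$$

Only finitely many $A_v(T)$ are nonzero. Using one $S\in\mathcal S_T$ in all the maxima and applying (5) gives $A(T)\ge c_Q(T)$. For rational $P$, the sum runs over the prime numbers only.

The next result is needed only for pairs in which both sources are algebraic. It is the Subspace Theorem in two variables [21, Cor. 7.2.5], with the forms $x_1-x_2,\ x_2$ at the identity embedding and $x_1,\ x_2$ elsewhere.

**Theorem 2.1 (Roth's theorem for several places).** Let $\varepsilon>0$, and let $\mathcal V_0\subset\mathcal V$ be a finite set containing all embeddings in $\mathcal V$. Put
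$$h(\xi,q)=\max\{|\xi|,|q|\}\prod_{v\in\mathcal V}\max\{|\xi|_v,|q|_v\}.$$
Consider the pairs $(\xi,q)\in K^2$ with $|\xi|_v\le1=|q|_v$ for all $v\notin\mathcal V_0$ and
$$|\xi-q|\prod_{v\in\mathcal V_0}|\xi|_v<h(\xi,q)^{-\varepsilon}.$$
Then $\xi/q$ takes only finitely many values.

## III. Fine Adjustment of Probabilities

For a real number $a$, let $\|a\|_m$ be the least value of $\max_u|c_u|$ over all representations
$$a=\sum_{u\in\mathcal X^m}c_uP^m(u),\qquad c_u\in\mathbb Z.$$
It is $\infty$ if there is no such representation. This quantity is subadditive in $a$ and nonincreasing in $m$. It satisfies $\|1\|_m=1$ and $\|aa'\|_{m+m'}\le\|a\|_m\|a'\|_{m'}$.

**Lemma 3.1.** Suppose that $P$ is not algebraic. For every $C>0$ there is a $B$ with the following property. For all large $m$, every real $w$ lies within $e^{-Cm}$ of some $a$ with $\|a\|_m\le|w|+Bm$.

*Proof.* Let $\theta$ be a transcendental probability of $P$. The numbers
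$$\sum_{i=0}^{m_0}c_i\theta^i(1-\theta)^{m_0-i},\qquad c_i\in\mathbb Z,\quad 0\le c_i\le\binom{m_0}i,$$
are probabilities of events in $\mathcal X^{m_0}$. They are distinct, since $\theta/(1-\theta)$ is transcendental. There are more than $2^{\lfloor m_0^2/4\rfloor}$ of them, because $\binom{m_0}i\ge2^{\min\{i,m_0-i\}}$. Hence, for a suitable $m_0$, two of them differ by a number $\eta$ with
$$0<\eta\le e^{-2Cm_0},\qquad\|\eta\|_{m_0}\le1.$$

Let $m\ge m_0$ and $N=\lfloor m/m_0\rfloor$. The greedy expansion of $w$ gives $a=\lfloor w\rfloor+\sum_{i=1}^Nd_i\eta^i$, with integers $0\le d_i\le1/\eta$, such that $|w-a|\le\eta^N\le e^{-Cm}$. Since $\|\eta^i\|_m\le1$ for $i\le N$, we have $\|a\|_m\le|w|+1+N/\eta$. ∎

For the rest of this section fix $\gamma,C>0$, and put $k=\lceil Rn\rceil$ and $m=\lceil\gamma n\rceil$. For a regular $n$-type $T$, let $\mathcal A_T$ be the set of $k$-types within sup-distance $1/k$ of $\mathcal S_T$. For $S\in\mathcal A_T$ put $\nu_S=\lceil e^{n\mu(S,T)}\rceil$, and let $W_T=\max_{S\in\mathcal A_T}\nu_Sp_S$.

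On $\mathcal A_T$ we have $\mu\ge-O((\log n)/n)$, so $\nu_S\lesssim e^{n\mu(S,T)}$. Together with (4), this gives
$$|T|\,\nu_S\lesssim|S|,\qquad q_T\lesssim W_T\lesssim q_T.\tag{7}$$
Put $A^*(T)=A(T)$ if $P$ is algebraic, and $A^*(T)=c_Q(T)+C$ otherwise.

**Lemma 3.2.** For large $n$, every regular $n$-type $T$ and every $w\in[0,W_T]$, there are numbers $a_S$, $S\in\mathcal A_T$, such that
$$\|a_S\|_m\lesssim\nu_S,\qquad\Big|w-\sum_Sa_Sp_S\Big|\lesssim e^{-nA^*(T)}.$$

*Proof.* If $P$ is not algebraic, take an $S$ attaining $W_T$. Apply Lemma 3.1 to $w/p_S\in[0,\nu_S]$ with the constant $C/\gamma$, and set the other coefficients to zero. The claim follows from $p_S\lesssim q_T$.

Now let $P$ be algebraic. All $O(1)$ constants below depend only on $P$. We regard $\mathcal O$ as a lattice in $K_{\mathbb R}=K\otimes_{\mathbb Q}\mathbb R$, whose coordinates are indexed by all embeddings. Every point of $K_{\mathbb R}$ lies within $O(1)$ of $\mathcal O$.

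*Step 1: approximation inside an ideal.* Let $\mathfrak a$ be the fractional ideal generated by the $p_S$, $S\in\mathcal A_T$. Put
$$M_\sigma=\max_{S\in\mathcal A_T}\nu_S|\sigma p_S|,\qquad\delta=\mathrm N\mathfrak a\Big/\prod_{\sigma\ne\mathrm{id}}M_\sigma.$$
We have $1/\mathrm N\mathfrak a=\prod_{\mathfrak p}\max_S|p_S|_{\mathfrak p}$. Rounding the maximizers in Definition 2.2 therefore gives $\delta\lesssim e^{-nA(T)}$. By (5), also $\delta\le p_S\le W_T=M_{\mathrm{id}}$ for each $S\in\mathcal A_T$.

Minkowski's theorem [22, Thm. I.5.3] gives a nonzero $\beta\in\mathfrak a$ with $|\beta|=O(\delta)$ and $|\sigma\beta|\le M_\sigma$ for $\sigma\ne\mathrm{id}$. Choose $\zeta\in\mathcal O$ within $O(1)$ of the point whose identity coordinate is $w/\beta$ and whose other coordinates vanish. Then $\xi=\beta\zeta\in\mathfrak a$ satisfies
$$|\xi-w|=O(\delta),\qquad|\sigma\xi|=O(M_\sigma)\quad\text{for every }\sigma,\text{ including the identity}.$$

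*Step 2: short relations.* Join two types in $\mathcal A_T$ if their sup-distance is at most $3/k$. This graph is connected: walk along a segment of the convex set $\mathcal S_T$ in steps of at most $1/k$, and round each point.

For adjacent $S,S'$, the ratio $p_S/p_{S'}$ lies in a fixed finite subset of $K^\times$. Each edge $e$ therefore yields a vector $b_e\in\mathcal O^{\mathcal A_T}$ in the kernel of $a\mapsto\sum_Sa_Sp_S$. It is nonzero exactly at the two ends of $e$, and its entries are $O(1)$ in every embedding. The $|\mathcal A_T|-1$ vectors of a spanning tree are linearly independent. They thus span the kernel over $K$, and hence also over $K_{\mathbb R}$.

*Step 3: a short representation of $\xi$.* Since $\xi\in\mathfrak a$, the equation $\sum_Sa_Sp_S=\xi$ has a solution $a^0$ with entries in $\mathcal O$. It also has a solution $a^1$ with entries in $K_{\mathbb R}$ of size $O(\nu_S)$. To obtain it, place $\sigma\xi/\sigma p_S$ in coordinate $\sigma$ of one $S$ attaining $M_\sigma$, using the same $S$ for conjugate embeddings.

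Write $a^0-a^1=\sum_et_eb_e$ with $t_e\in K_{\mathbb R}$, and choose $t'_e\in\mathcal O$ within $O(1)$ of $t_e$. Then
$$a=a^0-\sum_et'_eb_e=a^1+\sum_e(t_e-t'_e)b_e$$
is a solution with entries in $\mathcal O$, and $|\sigma a_S|=O(\nu_S+|\mathcal A_T|)\lesssim\nu_S$ for every $\sigma$.

*Step 4: realization by tosses.* The monomials in the $P(x)$ span $K$ over $\mathbb Q$, and $\sum_xP(x)=1$. Hence there are positive integers $m_0$ and $N_0$ such that $N_0\mathcal O$ lies in the integer span of the numbers $P^{m_0}(u)$. Expanding in an integral basis gives $\|N_0a\|_m=O(\max_\sigma|\sigma a|)$ for all $a\in\mathcal O$ and $m\ge m_0$. Apply Steps 1–3 to $w/N_0$, and multiply the result by $N_0$. ∎

The last lemma will absorb polynomial factors. Let $F(t)$ be the total probability of the words $x\in\mathcal X^k$ with $P^k(x)\le t$, and put $\lambda=\exp(n^{3/4})$.

**Lemma 3.3.** There is a sequence $\Gamma_n$, growing faster than every polynomial, such that for each $t>0$,
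$$F(\lambda t)\ge\Gamma_nF(t)\qquad\text{or}\qquad1-F(\lambda t)\le\frac{1-F(t)}{\Gamma_n}.$$

*Proof.* Let $Z=-\log P^k(X^k)$, $c=\max_x(-\log P(x))$ and $\ell=c\sqrt k$. For real $z$, put $g=\min\{1,(Z-z)^+/\ell\}$. Resampling one toss changes $g$ by at most $c/\ell$, and does not change it unless $z-c<Z<z+\ell+c$. The Efron–Stein inequality [23, Thm. 3.1] gives
$$\Pr\{Z\le z\}\Pr\{Z\ge z+\ell\}\le\operatorname{Var}g\le\tfrac12\Pr\{z-c<Z<z+\ell+c\}.$$
With $t=e^{-z-\ell-c}$ and $t'=te^{\ell+2c}$, it follows that $F(t')-F(t)\ge2F(t)(1-F(t'))$. Equivalently, the odds $F/(1-F)$ at $t'$ are at least three times those at $t$.

We may assume $F(t)>0$ and $F(\lambda t)<1$. By iteration, the odds grow from $t$ to $\lambda t$ by a factor of at least $\Gamma_n^2:=3^{\lfloor n^{3/4}/(\ell+2c)\rfloor}$. This is impossible if both stated inequalities fail. ∎

## IV. Random Number Conversion Problem

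**Definition 4.1.** A real exponent $e$ is *$R$-achievable* with the given $f$-divergence if there are mappings $\phi_n:\mathcal X^{k_n}\to\mathcal Y^n$ such that
$$\limsup_{n\to\infty}\frac{k_n}n\le R,\qquad\liminf_{n\to\infty}-\frac1n\log D_f(\phi_n)\ge e.$$

**Definition 4.2 (Optimum error exponent).** $E^{(f)}(R|P,Q)$ is the supremum of the $R$-achievable exponents.

We prove the direct part and the converse for $d(\phi_n)$, and then combine them.

**Theorem 4.1.** For all $P$, $Q$, $R>0$ and $s\ge1$, there are mappings with $\limsup k_n/n\le R$ and
$$\liminf_{n\to\infty}-\frac1n\log d(\phi_n)\ge E(R).$$

*Proof.* Since $d\le2$, we may assume $E(R)>0$. Fix $\gamma,C>0$ and use the notation of Section III. All statements below are for large $n$.

Let $\varepsilon_1$ be the $P^k$-probability of the heavy types, and $\varepsilon_2$ the $Q^n$-probability of the light types. Then $\varepsilon_i\lesssim e^{-nE_i(R)}$, and in particular $\varepsilon_i\le1/2$.

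List the target words of regular type as $y_1,\dots,y_L$, with probabilities $q_1\le\dots\le q_L$ and types $T_1,\dots,T_L$. Put
$$w_j=(1-\varepsilon_1)(q_1+\dots+q_j),\qquad\delta_j=\tfrac18e^{-nA^*(T_j)}\le\tfrac18q_j,$$
and $w_0=\delta_0=0$. Our aim is to give $y_1,\dots,y_j$ a total probability within $\delta_j$ of $w_j$, for every $j<L$.

*Step 1: reserves.* Let $l=\lceil\sqrt n\rceil$. A coin word consists of a prefix of length $k$, a middle part of length $4l$, and a suffix of length $m$. Fix distinct letters $x,x'$. A *label* is a middle part made of $2l$ pairs, each equal to $xx'$ or $x'x$. There are $4^l$ labels, all of the same probability $\pi$, where $e^{-O(\sqrt n)}\le\pi\le16^{-l}$.

A *cell of type $S$* is the set of coin words with a given prefix of type $S$ and a given label. It has probability $\pi p_S$. For each $j$ and each $S\in\mathcal A_{T_j}$, reserve $2^{l+1}\nu_S$ cells of type $S$ for $y_j$. By (7), the total demand for type $S$ is $\lesssim2^l|S|$, while the supply is $4^l|S|$. The reserves can therefore be chosen disjoint.

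The reserve $Z_j$ of $y_j$ has probability $2b_j$, where $b_j=2^l\pi\sum_S\nu_Sp_S$. By (7), $2b_j\le q_j/8$.

Suppose that $a_S=\sum_uc_{S,u}P^m(u)$ with $|c_{S,u}|\le2^l\nu_S$. For each $S$ and $u$, take the word with suffix $u$ from $2^l\nu_S+c_{S,u}$ of the reserved cells of type $S$. The resulting subset of $Z_j$ has probability $b_j+\pi\sum_Sa_Sp_S$. Both $2^l$ and $1/\pi$ exceed every polynomial, so Lemma 3.2 gives the following property.

> **(∗)** Every number in $[b_j,\,b_j+\pi W_{T_j}]$ lies within $\delta_j$ of the probability of a subset of $Z_j$.

*Step 2: supply of small words.* For $j<L$, let $\Omega_j$ be the set of coin words outside $Z_j\cup\dots\cup Z_L$ whose prefix has probability at most $\lambda^2q_j$. Each such word has probability at most
$$\lambda^2q_j\big(\max_xP(x)\big)^m\le\pi W_{T_j}.\tag{8}$$
We claim that $\Omega_j$ has probability at least $w_j$.

Put $u_j=1-(q_1+\dots+q_j)$. Let $T$ be a regular type with $q_T\le q_j$. Rounding a solution of (3) gives a $k$-type $S$ with $p_S\le\lambda q_j$ and $Q^n(T)\lesssim P^k(S)$.

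Similarly, let $S$ be a non-heavy type with $p_S>\lambda q_j$. Rounding a solution of (2) gives an $n$-type $T$ with $q_T>q_j$ and $P^k(S)\lesssim Q^n(T)$. Summing over types, we obtain
$$w_j\lesssim F(\lambda q_j),\qquad1-F(\lambda q_j)\lesssim\varepsilon_1+u_j.\tag{9}$$

Apply Lemma 3.3 with $t=\lambda q_j$. In its first case, (9) gives $F(\lambda^2q_j)\ge2w_j$. The labels have total probability at most $1/2$, and every reserved word carries a label, so the claim follows.

In its second case, (9) gives $1-F(\lambda^2q_j)\le(\varepsilon_1+u_j)/4$. The reserves $Z_j,\dots,Z_L$ have total probability at most $(q_j+u_j)/8\le u_j/4$, because $q_j\le q_{j+1}\le u_j$. The complement of $\Omega_j$ thus has probability at most
$$\max\{\varepsilon_1,u_j\}\le1-(1-\varepsilon_1)(1-u_j)=1-w_j.$$
This proves the claim.

*Step 3: the mapping.* We treat $j=1,\dots,L-1$ in order. Assume that the words assigned so far avoid $Z_j\cup\dots\cup Z_L$ and have total probability within $\delta_{j-1}$ of $w_{j-1}$. This total is at most $w_j-b_j$, since $w_j-w_{j-1}\ge q_j/2$.

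Assign unused words of $\Omega_j$ to $y_j$ one at a time. Stop just before the total assigned probability would exceed $w_j-b_j$. By Step 2 this point is reached. By (8), the amount still missing from $w_j$ then lies in $[b_j,b_j+\pi W_{T_j}]$.

Now assign to $y_j$ the subset of $Z_j$ given by (∗). The rest of $Z_j$ remains available for later steps. This restores the assumption for $j+1$. Finally, assign all remaining words to $y_L$.

*Step 4: the error.* The construction gives
$$|\tilde Q(y_j)-q_j|\le\varepsilon_1q_j+\delta_j+\delta_{j-1}\quad(j<L),\qquad|\tilde Q(y_L)-q_L|\le\varepsilon_1+\varepsilon_2+\delta_{L-1}.$$
It also gives $\tilde Q(y_j)\ge q_j/4$ for all $j\le L$. Words of light type receive nothing and contribute $\varepsilon_2$ to $d(\phi_n)$.

Since $q_{j-1}\le q_j$ and $s\ge1$, we have $q_j(\delta_{j-1}/q_j)^s\le q_{j-1}(\delta_{j-1}/q_{j-1})^s$. By (1),
$$d(\phi_n)\lesssim\varepsilon_1+\varepsilon_2+\sum_{T\text{ regular}}Q^n(T)\,e^{-ns(A^*(T)-c_Q(T))}.$$
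The last sum is $\lesssim e^{-nE_3(R)}$ if $P$ is algebraic, and is at most $e^{-nsC}$ otherwise. The number of tosses is $(R+\gamma)n+o(n)$. Letting $\gamma\downarrow0$ and $C\uparrow\infty$ sufficiently slowly with $n$ completes the proof. ∎

The converse needs one of the following conditions.

- **A)** At least one of $P$ and $Q$ is not algebraic.
- **B)** $P$ is algebraic, every $Q(y)$ lies in $K$, and the infimum in (6) is unchanged when restricted to those $T$ that satisfy
$$\sum_yT(y)\log|Q(y)|_{\mathfrak p}>A_{\mathfrak p}(T)\quad\text{for some prime ideal }\mathfrak p.\tag{10}$$

For example, B) holds at every rate if $P$ and $Q$ are rational and some prime divides the reduced denominator of every $Q(y)$ but of no $P(x)$.

**Theorem 4.2.** Under A) or B), all mappings with $\limsup k_n/n\le R$ satisfy
$$\limsup_{n\to\infty}-\frac1n\log d(\phi_n)\le E(R).$$

*Proof.* By adding ignored tosses, we may assume that $k=k_n$ satisfies $k/n\to R$.

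*The bound $E_1$.* Let $S$ be heavy, and take $k$-types $S_n\to S$. By compactness there is an $\varepsilon>0$ such that $c_Q(T)\le Rc_P(S)+\varepsilon$ implies $D(T\|Q)\ge RD(S\|P)+\varepsilon$. Hence the target words with $Q^n(y)\ge p_{S_n}/2$ have total $Q^n$-probability $o(P^k(S_n))$.

If $y$ is in the image of the class $S_n$ and $\tilde Q(y)\le2Q^n(y)$, then $y$ is one of these words. So the words with $\tilde Q(y)>2Q^n(y)$ have $\tilde Q$-probability at least $P^k(S_n)/2$. Each contributes at least $\tilde Q(y)/2$ to $d(\phi_n)$. Thus $d(\phi_n)\ge P^k(S_n)/4$ for large $n$.

*The bound $E_2$.* Let $T$ be light, and take $n$-types $T_n\to T$. By the same compactness argument, the coin words of probability at most $2q_{T_n}$ have total probability $o(Q^n(T_n))$. Therefore only a vanishing fraction of the words of type $T_n$ can have $q_{T_n}/2\le\tilde Q(y)\le2q_{T_n}$. It follows that $d(\phi_n)\ge2^{-s-1}Q^n(T_n)$ for large $n$.

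*The bound $E_3$.* We may assume that $P$ is algebraic. Fix a regular $T$, satisfying (10) in case B), and a small $\varepsilon>0$. Let $\mathcal V_0\subset\mathcal V$ consist of the embeddings and the primes at which some $P(x)$ is not a unit. In case B), include also the primes at which some $Q(y)$ is not a unit.

Put $m=\lceil\gamma n\rceil$ in case A), where $0<\gamma\le\varepsilon$ is chosen below. Put $m=0$ in case B). Write target words as $(y,u)$ with $u\in\mathcal Y^m$. Take $(n-m)$-types $T_n\to T$, and let $q$ be the probability of one prefix $y$ of type $T_n$.

Let $N_S(y)$ be the number of coin words of type $S$ mapped to words with prefix $y$. Let $d_y$ be the contribution of that prefix to $d(\phi_n)$. By Markov's inequality and a union bound, some $y$ of type $T_n$ satisfies
$$d_y\le\frac{3d(\phi_n)}{|T_n|},\qquad N_S(y)\lesssim\frac{|S|}{|T_n|}\quad\text{for all }S.\tag{11}$$

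Put $\delta=e^{-n(A(T)+\varepsilon)}$ and $\tau=e^{-n\varepsilon}\delta/q$. Since $A(T)\ge c_Q(T)$, we have $\delta\le q$ for large $n$. We claim that
$$d_y\ge q\tau^s\quad\text{for all large }n.\tag{12}$$
By (11), this bounds the exponent by $D(T\|Q)+s(A(T)-c_Q(T))+O(\varepsilon)$, which proves the theorem.

Suppose that (12) fails for infinitely many $n$, and consider only those $n$. Then $d_y\le q$. Since $|t|\le1+\psi(t)$, the prefix $y$ receives probability at most $3q$, so $N_S(y)\le3q/p_S$. Together with (11), this yields
$$N_S(y)\le e^{n(\mu(S,T)+O(\gamma)+o(1))},$$
where the term $O(\gamma)$ is absent in case B). In particular, $N_S(y)=0$ unless $\mu(S,T)\ge-O(\gamma)-o(1)$.

The compact sets $\{S:\mu(S,T)\ge-t\}$ decrease to $\mathcal S_T$ as $t\downarrow0$. We can therefore choose $\gamma$ so that, for large $n$, every sum $\xi=\sum_Sa_Sp_S$ with integers $|a_S|\le n^2N_S(y)$ satisfies
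$$|\xi|_v\le e^{n(A_v(T)+\varepsilon/|\mathcal V_0|)}\quad(v\in\mathcal V_0),\qquad|\xi|_v\le1\quad(v\notin\mathcal V_0).\tag{13}$$
By (5), every such sum has $\xi=0$ or $|\xi|\ge\delta$.

In case A), the target $Q$ is not algebraic. Apply Lemma 3.1 to $Q$, with $w=\delta/(2q)$ and with $C$ so large that $e^{-Cm}\le\delta/4$. We obtain integers $|c_u|\le n^2$ such that
$$\delta/4\le\sum_uc_uQ^n(y,u)\le3\delta/4.$$
The number $\xi=\sum_uc_u\tilde Q(y,u)$ is a sum of the kind just considered, so it is at distance at least $\delta/4$ from this interval. Hence
$$\sum_u|\tilde Q(y,u)-Q^n(y,u)|\ge\frac\delta{4n^2}\ge2\tau q.$$
The terms with relative error below $\tau$ sum to at most $\tau q$. For the others, use $\psi(t)\ge\tau^{s-1}|t|$. This gives $d_y\ge q\tau^s$, a contradiction.

In case B), take $\xi=\tilde Q(y)$. The failure of (12) means that $|\xi-q|<e^{-n\varepsilon}\delta$. By (13),
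$$|\xi-q|\prod_{v\in\mathcal V_0}|\xi|_v<e^{-n\varepsilon},\qquad h(\xi,q)\le e^{O(n)}.$$
Theorem 2.1 shows that $\xi/q$ takes finitely many values as $n$ varies. Since $\xi/q\to1$, we have $\xi=q$ for large $n$. For small $\varepsilon$, however, (10) and (13) give $|\xi|_{\mathfrak p}<|q|_{\mathfrak p}$. This contradiction proves (12). ∎

Lemma 2.1 and Theorems 4.1 and 4.2 give the main result.

**Theorem 4.3.** Let $f$ satisfy C1)–C3), and let $R>0$. For every pair $P,Q$ we have $E^{(f)}(R|P,Q)\ge E(R)$. Under A) or B),
$$E^{(f)}(R|P,Q)=\min\{E_1(R),E_2(R),E_3(R)\}.$$

**Remark 4.1.** Under A), the theorem shows that $E$ is nondecreasing. Suppose that exactly $\lceil Rn\rceil$ tosses are prescribed. Applying Theorem 4.1 at rates below $R$ shows that $-\frac1n\log\min_\phi D_f(\phi)$ converges to $E(R)$ at every continuity point of $E$, hence at all but countably many rates.

## V. Relaxation of Condition C3)

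If $f(0)=\infty$, a mapping has finite error only if it is onto. For $R\log|\mathcal X|<\log|\mathcal Y|$ the error is therefore eventually infinite. For the remaining rates, put
$$G(T)=\max\{Rc_P(S):RH(S)\ge H(T)\},$$
$$E_4(R)=\inf\{G(T)-H(T):G(T)<c_Q(T)\}.$$
This term is the cost of giving a coin word to target words that are smaller than any coin word available to them. It is nonnegative. By (4), only light $T$ occur in the infimum.

**Theorem 5.1.** Let $f$ satisfy C1), C2) and $f(0)=\infty$, and let $R\log|\mathcal X|\ge\log|\mathcal Y|$. Then
$$E^{(f)}(R|P,Q)\ge\min\{E(R),E_4(R)\},$$
with equality under A) or B).

*Proof.* (Direct part.) If the minimum is zero, any onto mapping with $\lceil Rn\rceil$ tosses suffices, by Lemma 2.1. Otherwise, start from the construction in Theorem 4.1. Only words of light type are missing from its image.

For each light type $T$, round a maximizer of $G(T)$ to a $k$-type $S$. Then $|T|\lesssim|S|$ and $p_S\lesssim e^{-nG(T)}$. Since there are $4^l$ labels, every missing word can be given its own cell of the corresponding type.

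Add one more toss. If it shows the letter $x$ and the preceding word lies in one of these cells, output the missing word that owns the cell. Otherwise use the old mapping. The new mapping is onto.

The probability moved for type $T$ is $\lesssim e^{-n(G(T)-H(T))}$. This exponent is at least $E_4(R)$ if $G(T)<c_Q(T)$, and at least $D(T\|Q)\ge E_2(R)$ otherwise. Now apply (1), the bound $\psi(u)\le|u|$, and Lemma 2.1.

(Converse part.) By Theorem 4.2, only the bound $E_4$ remains, and we may assume that $\phi_n$ is onto and $k_n/n\to R$. Let $G(T)+2\varepsilon<c_Q(T)$ with $\varepsilon>0$, and take $n$-types $T_n\to T$. By compactness, only $o(|T_n|)$ coin words have probability below $e^{-n(G(T)+\varepsilon)}$.

So at least half of the words of type $T_n$ satisfy $\tilde Q(y)\ge e^{-n(G(T)+\varepsilon)}\ge2q_{T_n}$. Hence $d(\phi_n)\ge\frac14|T_n|e^{-n(G(T)+\varepsilon)}$. Apply Lemma 2.1 and let $\varepsilon\downarrow0$. ∎

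## VI. Particularization to the Two Classical Problems

In this section $f$ satisfies C1) and C2), and $U_2$ denotes a fair bit.

### A. Intrinsic randomness

Let $Q=U_2$, and let $r=(\log2)/R$ be the output rate in nats per toss. For $0<r<H(P)$, put
$$e_P(r)=\inf\{D(S\|P):c_P(S)<r\}=\begin{cases}\displaystyle\sup_{t\ge0}\,t\,(H_{1+t}(P)-r),&r>H_\infty(P),\\[1mm]\infty,&r\le H_\infty(P).\end{cases}$$
The second expression follows from Lagrange duality.

**Corollary 6.1.** Let $0<r<H(P)$.

(i) If $P$ is not algebraic, the optimum exponent per toss is
$$\tfrac1RE^{(f)}(R|P,U_2)=e_P(r).$$

(ii) Let $P=(u/b,v/b)$, where $u\ne v$ are coprime positive integers and $b=u+v$. Let $\alpha\in(0,1/2)$ have binary entropy $r$. Then
$$\tfrac1RE^{(f)}(R|P,U_2)=\min\big\{e_P(r),\ s\,(\log b-\alpha\log(uv)-r)\big\}.$$

*Proof.* We have $c_Q\equiv\log2$. Thus $S$ is heavy exactly when $c_P(S)<r$. Every $T$ is regular, as (3) holds with $S=P$. So $E_1=Re_P(r)$ and $E_2=E_4=\infty$, which proves (i).

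For (ii), the uniform $T$ minimizes both $D(T\|Q)$ and $\mu(S,T)$, so it attains (6). For this $T$, the set $\mathcal S_T$ consists of the distributions whose two entries are at least $\alpha$.

The primes dividing $b$ contribute $R\log b$ to $A(T)$. Those dividing $uv$ contribute $-R\alpha\log(uv)$. Finally, a prime $p$ dividing $uv>1$ satisfies $A_p(T)<0\le\log|1/2|_p$, so B) holds. ∎

At high rates the supremum in $e_P(r)$ is attained at some $t\le1$, which gives the expression found in [14] for the variational distance.

At low rates the arithmetic of the coin matters. For $r<\log(3/2)$, the coin $(1/3,2/3)$ has exponent $s(\log3-\alpha\log2-r)$. Every sufficiently close coin with transcendental probabilities has an infinite exponent.

### B. Source resolvability

Let $P=U_2$, and let $r=R\log2$ be the input rate in nats per target symbol.

**Corollary 6.2.** Suppose that $Q$ is not algebraic, or that $Q$ is rational and some odd prime divides all its reduced denominators. If $f(0)<\infty$ and $r\ge H(Q)$, then
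$$E^{(f)}(R|U_2,Q)=\max_{0\le t\le s}t\,(r-H_{1-t}(Q)).$$
If $f(0)=\infty$ and $r\ge\log|\mathcal Y|$, the same formula holds with the range $1\le t\le s$.

*Proof.* Condition A) or B) holds, and $Rc_P\equiv r$. No $S$ is heavy, as (2) holds with $T=Q$. A distribution $T$ is light exactly when $c_Q(T)>r$. Moreover $A(T)=r$ for regular $T$, and $G\equiv r$ in the second case.

Theorems 4.3 and 5.1 therefore give
$$\min_T\max_t\,\{D(T\|Q)+t(r-c_Q(T))\},$$
with $t\in[0,s]$ and $t\in[1,s]$, respectively. The expression is convex in $T$ and affine in $t$, so the two extrema can be exchanged. Finally, $\min_T\{D(T\|Q)-tc_Q(T)\}=-tH_{1-t}(Q)$. ∎

The range of $t$ is thus $[0,1]$ for the variational distance, $[0,2]$ for the Hellinger distance and $D(\tilde Q\|Q^n)$, and $[1,2]$ for $D(Q^n\|\tilde Q)$. The last divergence lies outside the class treated in [6].

## VII. Discussion

The terms $E_1$ and $E_2$ can be read from the information spectra. Define the lower-tail rate functions
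$$I_-(z)=\inf\{RD(S\|P):Rc_P(S)\le z\},\qquad J_-(z)=\inf\{D(T\|Q):c_Q(T)\le z\}.$$
Define $I_+$ and $J_+$ in the same way with the constraints reversed. Definition 2.1 then becomes
$$E_1(R)=\inf\{I_-(z):I_-(z)<J_-(z)\},\qquad E_2(R)=\inf\{J_+(z):J_+(z)<I_+(z)\}.\tag{14}$$
Exchanging the two sources and the two tails exchanges $E_1$ and $E_2$. This is the form that the duality of [6] takes for exponents.

The arithmetic term breaks the symmetry. A fair coin is algebraic, so $E_3$ enters the resolvability formula, where it produces the restriction $t\le s$.

**Theorem 7.1.** Let $f$ satisfy C1) and C2), and assume A). Then $E^{(f)}(R|P,Q)=\infty$ if and only if $P$ is not algebraic and
$$RH_\alpha(P)\ge H_\alpha(Q)\quad\text{for every real }\alpha.\tag{15}$$

*Proof.* Suppose that $P$ is algebraic. If $T=Q$ is light then $E_2=0$, and if it is regular then $E_3<\infty$. So the exponent is not $\infty$.

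Suppose that $P$ is not algebraic. By (14), $E(R)=\infty$ exactly when $J_-\le I_-$ and $I_+\le J_+$. All four functions are convex and lower semicontinuous.

The convex conjugates of $I_-$ and $J_-$ equal $tRH_{1-t}(P)$ and $tH_{1-t}(Q)$ for $t\le0$, and are infinite for $t>0$. For $I_+$ and $J_+$ the same holds with the two half-lines exchanged. Since conjugation reverses order, the two inequalities are equivalent to (15).

If $f(0)=\infty$, then (15) with $\alpha=0$ gives the rate condition of Theorem 5.1. Moreover $E_4=\infty$, because no $T$ is light. ∎

The threshold in (15) also occurs in [10], as the conversion rate for the two-sided Rényi divergence of order $\infty$.

Theorem 7.1 shows that a biased coin can be better than a fair one. For a non-algebraic target, fair bits give only exponential decay at every rate. Any coin with a transcendental probability gives faster than exponential decay at all sufficiently large rates.

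## VIII. Concluding Remarks

For $f$-divergences satisfying C1) and C2), we have determined the optimum exponent of fixed-length random number conversion at every rate, for all finite-alphabet memoryless pairs outside a countable set. Condition B) settles part of that set as well.

For the remaining algebraic pairs we have proved that the formula is achievable and that $\min\{E_1,E_2\}$ is an upper bound, since those two parts of the converse use neither A) nor B). Equality with the formula can fail there. If $P=Q$ is rational and $R=1$, the identity mapping has no error, although $E_3(1)$ is finite. A formula for these pairs must account for exact coincidences between coin and target probabilities.

Our mappings use the exact values of $P$ and $Q$, and we make no claim about imprecisely known sources. Sources with memory, and divergences that violate C2), also remain open.
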